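# A Randomized Phase I Algorithm with Logarithmically Many Factorizations for Nonsymmetric Conic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matsukawa and Yoshise gave a Phase I algorithm that finds a well-centered, $\epsilon$-feasible interior point of a conic problem from a barrier of the primal cone alone. Their step bound is linear in the barrier parameter and quadratic in $\log(1/\epsilon)$, and it requires a bound on the search directions. The best general path-following methods need a number of Newton systems proportional to the square root of the parameter. For logarithmically homogeneous barriers, and under the boundedness assumption of Matsukawa and Yoshise, we give a randomized algorithm whose number of steps depends only logarithmically on the parameter and on $1/\epsilon$. It needs no bound on the directions, and it returns either the desired point or a certificate of infeasibility. A step consists of one Newton-type factorization and an inner iteration, whose cost for a general cone is polynomial in the parameter. For products of semidefinite cones of any order and nonsymmetric cones of bounded dimension, with suitably weighted barriers, the entire step takes matrix multiplication time. In particular, over the doubly nonnegative cone of order $n$, Phase I takes $O(n^{2\omega})$ expected arithmetic operations per digit of accuracy, for any attainable matrix multiplication exponent $\omega>2$. Path following takes $O(n^{2\omega+1})$.

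## 1 Introduction

We study how to find a starting point for the problem

$$
\text{Minimize } \langle c,x\rangle\quad\text{subject to } Ax=b,\ x\in K. \tag{1}
$$

Here $A:\mathbb R^p\to\mathbb R^q$ is surjective and $K$ is a pointed closed convex cone with nonempty interior. The cone is given by a logarithmically homogeneous self-concordant barrier $f$ with parameter $\vartheta_f$, gradient $g$ and Hessian $H$. We assume neither a barrier nor a membership test for the dual cone $K^*$. An important example is the *doubly nonnegative cone* (DNN cone) $\mathcal D^n$, the set of positive semidefinite $n\times n$ matrices with nonnegative entries.

For a given $x^0\in\operatorname{int}K$, put

$$
r^0:=Ax^0-b,\qquad S_\gamma:=\{x\in\operatorname{int}K\mid Ax-b=\gamma r^0\},
$$

and let $\bar n(x)$ be the Newton direction of $f$ within the kernel of $A$. The *Phase I problem* of Matsukawa and Yoshise [11] asks, for $\epsilon\in(0,1)$, for a point satisfying

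$$
x\in S_\gamma,\qquad 0\le\gamma\le\epsilon,\qquad \|\bar n(x)\|_x\le1, \tag{2}
$$

where $\|v\|_x:=\langle v,H(x)v\rangle^{1/2}$. They assume that $S_1$ is bounded and that their feasibility directions have local norm at most some $\delta<\infty$. Their Theorem 5.3 then gives

$$
O\Big(\Delta(1+\delta)\log\frac1\epsilon+(1+\vartheta_f)\Big((1+\delta)\log\frac1\epsilon\Big)^2\Big) \tag{3}
$$

steps, each with a new Hessian and a new Newton system. Here

$$
\Delta:=f(x^0)-\inf\{f(x)\mid x\in\cup_{\gamma\in[0,1]}S_\gamma\}.
$$

The best iteration bound known for general cones is of order $\sqrt{\vartheta_f}\log(1/\epsilon)$. It is attained from infeasible starts in [14], and without the dual barrier in [18, 16, 22]. For the DNN cone, both $\vartheta_f$ and the order of the Newton system are $\Theta(n^2)$. These methods therefore use $O(n^{2\omega+1})$ operations per digit. Throughout, $\omega\in(2,3]$ is any fixed number such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. One may take $\omega=3$ or, by [15], any $\omega>9/4$. The cutting plane method of [6] needs about $n^6$ operations per digit for this cone. See also [21] for a method using only gradients of a strongly self-concordant barrier.

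For several other cones, the cost of the Newton systems can be amortized. This was done for linear programs in [2] and for blocks of bounded dimension in [8]. Those bounds match the present matrix multiplication exponent but contain an additive term $p^{2+1/6}$. Semidefinite programs are treated in [5, 19]; their bounds for a matrix of order $n$ do not cover $\Theta(n^2)$ additional sign constraints. The work closest to ours is that of Jiang, Kyng and Zöcklein [7]. They solve linear programs with logarithmically many steps, each in matrix multiplication time.

We obtain a result of that kind for nonsymmetric cones. Put $\vartheta:=\vartheta_f+2$ and

$$
R:=2+\max\{\langle -g(x^0),x\rangle\mid x\in K,\ Ax-b=\gamma r^0,\ 0\le\gamma\le2\}. \tag{4}
$$

Assuming that $S_1$ is bounded, we prove the following.

**(a)** For every $K$ and $f$ as above, $O(\log(R/\epsilon))$ steps produce either (2) or a certificate that (1) is infeasible. If (1) is feasible, as it is under the assumptions of [11], the number of steps is

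$$
O\big(\Delta+\log(\vartheta/\epsilon)\big).
$$

Each step evaluates one Hessian and forms one projection, in $O(p^\omega)$ operations. In expectation it also uses $\vartheta^{O(1)}$ gradients and $\vartheta^{O(1)}p^2$ operations.

**(b)** Let $K$ be a product of semidefinite cones of any orders $n_j$, with barriers $-n_j\log\det$, and of arbitrary cones with bounded dimension, barrier parameter and evaluation cost. Exponential and power cones are examples of the latter. Then a whole step takes $O(p^\omega)$ expected operations.

**(c)** For $\mathcal D^n$ with the barrier $-n\log\det X-\sum_{i,j}\log X_{ij}$, Phase I takes $O(n^{2\omega}\log(R/\epsilon))$ expected operations in total. With the unweighted barrier of [11], the factor $n^{2\omega}$ becomes $n^{2\omega}+n^5\log^2n$.

Our step is more elaborate than a Newton step. Statement (a) reduces the number of Hessians and factorizations, but for an unstructured cone it need not reduce the total work. Statements (b) and (c) count all the work. We count exact real arithmetic operations, comparisons, square roots and random index selections. Randomness affects the running time but never the correctness of the output.

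The outline of a step is that of [7]: change the path parameter by a constant factor, form one projection, and solve a cocoercive equation by randomized mirror descent. The equation comes from Douglas–Rachford splitting [10], which was applied to barrier subproblems in [9]. The analysis in [7] treats each coordinate separately and uses the explicit scalar barrier. We replace it with three ingredients:

- an averaging rule that contracts the Fenchel gap for any logarithmically homogeneous barrier;
- a regularized equation whose residual this rule can absorb;
- a fixed set of sampling directions that are small in every block at once.

The resulting inner iteration is related to the randomized Kaczmarz method [20] and to $p$-norm algorithms for regression [3]. The weight $n$ on $-\log\det$ agrees, up to a bounded factor, with that of the universal barrier [4].

Section 2 collects facts about barriers. Section 3 describes the algorithm, and Section 4 constructs and analyzes its centering step. Section 5 proves the main theorem, and Section 6 contains concluding remarks.

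## 2 Basic properties of the barrier function

Logarithmic homogeneity means that $f(tx)=f(x)-\vartheta_f\log t$ for $t>0$. The conjugate

$$
f_*(s):=\sup_x\{-\langle s,x\rangle-f(x)\}
$$

appears only in the proofs.

**Proposition 2.1** (Chapter 2 of [13]; Chapters 2 and 3 of [17]). *Let $x\in\operatorname{int}K$.*

(i) *$f_*$ is a logarithmically homogeneous self-concordant barrier for $K^*$ with the same parameter $\vartheta_f\ge1$. At $s=-g(x)\in\operatorname{int}K^*$, its gradient is $-x$ and its Hessian is $H(x)^{-1}$.*

(ii) *$H(x)x=-g(x)$ and $\langle -g(x),x\rangle=\vartheta_f$.*

(iii) *If $\lambda:=\|y-x\|_x<1$, then $y\in\operatorname{int}K$ and $(1-\lambda)^2H(x)\preceq H(y)\preceq(1-\lambda)^{-2}H(x)$.*

(iv) *If $y\in K$, then $\|y\|_x\le\langle-g(x),y\rangle$ and $f(x+y)\le f(x)$.*

**Proposition 2.2** (Section 4.1.5 of [12]). *Let $\psi$ be a nondegenerate self-concordant function, and let the Newton decrement $\lambda$ be the local norm of its Newton direction at $x$. Then*

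$$
\psi(x)-\inf\psi\ge\lambda-\log(1+\lambda).
$$

*If $\lambda<1$, the minimizer lies within $\lambda/(1-\lambda)$ of $x$ in the local norm at $x$, and the decrement after a full Newton step is at most $\lambda^2/(1-\lambda)^2$.*

To record whatever structure is available, write

$$
K=K_1\times\dots\times K_J,\qquad f(x)=\sum_jw_jf_j(x_j),\qquad w_j\ge1.
$$

Here $K_j$ has dimension $d_j$, and $f_j$ is a logarithmically homogeneous self-concordant barrier with parameter $\vartheta_j$. Each block is designated either *general* or *semidefinite*. A semidefinite block must have $K_j=\mathcal S^{n_j}_+$ and $f_j=-\log\det$. Any cone can be regarded as one general block of weight $1$. Define

$$
\kappa:=\max\Big\{1,\ \max_{j\text{ general}}\vartheta_j\Big\},\qquad
\chi:=\max\Big\{1,\ \max_{j\text{ general}}\frac{d_j}{w_j},\ \max_{j\text{ semidefinite}}\frac{n_j}{w_j}\Big\}.
$$

**Lemma 2.3.** *If $x\in\operatorname{int}K$ and $y\in K$, then $H(x+y)\preceq\kappa^2H(x)$. The same holds for $f_*$ and $K^*$.*

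**Proof.** A weight multiplies the Hessian of a block, and that of its conjugate, by a constant. So we may consider one block of weight $1$. For a semidefinite block, both barriers equal $-\log\det$ up to a constant, and the claim follows from $(x+y)^{-1}\preceq x^{-1}$.

For a general block, let $\|v\|_x\le1$ and $x':=x+y$. Then $x'\pm v\in K$, so Proposition 2.1 gives

$$
2\|v\|_{x'}\le\|x'+v\|_{x'}+\|x'-v\|_{x'}\le\langle-g(x'),2x'\rangle=2\vartheta_j .
$$

The same argument applies to the conjugate. □

We measure centrality by the Fenchel gap, a variant of the functional proximity measure used in [14]:

$$
\Psi(x,s):=f(x)+f_*(s)+\langle x,s\rangle\ge0 .
$$

It vanishes when $s=-g(x)$, and it is a sum of nonnegative contributions of the blocks.

**Lemma 2.4.** *For $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$, write $\Psi:=\Psi(x,s)$. Then*

$$
\Psi(x,s/2)\le\Psi+\vartheta_f\log2,\qquad
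\langle x,s\rangle\le2\Psi+2\vartheta_f\log2,\qquad
\Psi(x,2s)\le3\Psi+\vartheta_f\log 2 .
$$

**Proof.** We have $0\le\Psi(x,ts)=\Psi-\vartheta_f\log t+(t-1)\langle x,s\rangle$. Taking $t=1/2$ gives the first two inequalities. Taking $t=2$ and using the second gives the third. □

**Definition 2.5.** We call $(x,s,e)$ a *$(\sigma,\Gamma)$-triple* if

$$
e\in\operatorname{int}K,\qquad x-\sigma e\in K,\qquad s+\sigma g(e)\in K^*,\qquad\Psi(x,s)\le\Gamma .
$$

The point $e$ supplies a scaling that suits both $x$ and $s$. The algorithm maintains these conditions without ever testing them.

## 3 A long-step Phase I algorithm for the nonsymmetric conic optimization problem

We keep Assumption 3.1 of [11].

**Assumption 3.1.** *The set $S_1$ is bounded.*

Append two semidefinite blocks of order $1$ and weight $1$:

$$
\bar K:=K\times\mathbb R^2_+,\qquad \bar f(x,\gamma,\gamma'):=f(x)-\log\gamma-\log\gamma' .
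$$

The dimension becomes $N:=p+2$ and the parameter becomes $\vartheta\ge3$, while $\kappa$ and $\chi$ are unchanged. Let

$$
\Omega:=\{(x,\gamma,\gamma')\in\bar K\mid Ax-\gamma r^0=b,\ \gamma+\gamma'=2\},
$$

and let $L$ be the solution space of the corresponding homogeneous equations. Put

$$
\bar x^0:=(x^0,1,1),\qquad \bar s^0:=(-g(x^0),1,1),\qquad \bar c:=(0,1,0).
$$

Then $R=\max_{\bar x\in\Omega}\langle\bar s^0,\bar x\rangle\ge\langle\bar s^0,\bar x^0\rangle=\vartheta$.

**Lemma 3.2.** *Under Assumption 3.1, $\Omega$ is compact. If (1) is also feasible, then $R\le2\vartheta\exp(\Delta+1)$.*

**Proof.** A recession direction of $\Omega$ has the form $(d,0,0)$ with $d\in K$ and $Ad=0$. Since $x^0+td\in S_1$ for all $t\ge0$, we have $d=0$. Thus $\Omega$ is compact.

Let $0\ne y\in K$ satisfy $Ay-b=\gamma r^0$ with $\gamma\in[0,1]$. Put $\phi(t):=f(x^0+ty)$ and $\sigma:=-\phi'(0)$. By Proposition 2.1(iv), $0<\sqrt{\phi''}\le-\phi'$, so $(-1/\phi')'\le1$. Integrating twice yields

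$$
\phi(t)\le\phi(0)-\log(1+t\sigma).
$$

Take $t=1/\vartheta_f$. The point $(x^0+ty)/(1+t)$ belongs to the union defining $\Delta$, and its barrier value is at most $f(x^0)-\log(1+\sigma/\vartheta_f)+1$. Hence $\sigma\le\vartheta_f\exp(\Delta+1)$.

If $\gamma\in(1,2]$, apply this bound to $y/\gamma+(1-1/\gamma)x^*$, where $x^*$ is feasible for (1). This gives $\langle-g(x^0),y\rangle\le2\vartheta_f\exp(\Delta+1)$. □

The algorithm uses one subroutine, constructed in Section 4. Given $\Gamma\in[1/4,4\vartheta]$ and a $(1/4,\Gamma)$-triple $(\bar x,\bar s,\bar e)$ for $\bar K$, a *centering step* returns a $(1/2,3\Gamma/4)$-triple $(\bar x^+,\bar s^+,\bar e^+)$ with

$$
\bar x^+-\bar x\in L,\qquad\bar s^+-\bar s\in L^\perp. \tag{5}
$$

To *recenter* means to take five centering steps, with $\Gamma=4\vartheta(3/4)^i$ for $i=0,\dots,4$. Since $(3/4)^5<1/4$, this turns a $(1/4,4\vartheta)$-triple into a $(1/2,\vartheta)$-triple.

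**A long-step Phase I algorithm**

**Step 0:** Set $(\bar x,\bar s,\bar e):=(\bar x^0,\bar s^0,\bar x^0)$ and $\mu:=1$.

**Step 1:** While $\mu\langle\bar s^0,\bar x\rangle>1/8$, halve both $\mu$ and $\bar s$, and recenter.

**Step 2:** Set $\bar s:=\bar s-\mu\bar s^0+\bar c$ and $\eta:=1$, and recenter.

**Step 3:** While $\eta<2\vartheta/\epsilon$, double both $\eta$ and $\bar s$, and recenter.

**Step 4:** Set $\Gamma:=\vartheta$. While $\Gamma>1/4$, take a centering step and replace $\Gamma$ by $3\Gamma/4$.

**Step 5:** Write $\bar x=(x,\gamma,\gamma')$, and let $s$ be the $\mathbb R^p$ component of $\bar s$. If $\gamma\le\epsilon$, return $x$. Otherwise return the solution $y$ of $A^*y=s$.

## 4 Analysis of the centering step

In this section we omit the bars. Thus $K\subset\mathbb R^N$, the barrier $f$ has parameter $\vartheta$, and $(x,s,e)$ is a $(1/4,\Gamma)$-triple with $1/4\le\Gamma\le4\vartheta$. The subspace $L$ may be the kernel of any matrix of full row rank.

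We first change variables in each block, with the inverse adjoint change for dual vectors, so that

$$
H(e)=I,\qquad\text{and hence}\qquad -g(e)=e .
$$

For a general block we use a Cholesky factor of its weighted Hessian. For a semidefinite block with $e_j=CC^T$, we use $X\mapsto\sqrt{w_j}\,C^{-1}XC^{-T}$. This map preserves the cone, changes the barrier by a constant, and sends $e_j$ to $\sqrt{w_j}I$. Triples and condition (5) are invariant under these changes. From now on, $\|\cdot\|$ is the Euclidean (Frobenius) norm in the new variables.

Let $\mathcal M(h)$ be the block diagonal matrix with blocks $h_j/\sqrt{w_j}$, where a general block is written as a column. Its rank is at most $\vartheta$. Let $k$ be the least power of two with $k\ge\log_2\vartheta$, and let $\|h\|_\sharp$ be the Schatten $2k$-norm of $\mathcal M(h)$:

$$
\|h\|_\sharp^{2k}=\sum_{j\text{ general}}w_j^{-k}\|h_j\|^{2k}+\sum_{j\text{ semidefinite}}w_j^{-k}\operatorname{tr}(h_j^{2k}).
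$$

Then

$$
\|\mathcal M(h)\|_{\rm op}\le\|h\|_\sharp\le\min\{\|h\|,\ \sqrt2\,\|\mathcal M(h)\|_{\rm op}\}. \tag{6}
$$

Moreover,

$$
\|h\|_\sharp\le1\quad\Longrightarrow\quad e+h\in K\cap K^*. \tag{7}
$$

For a semidefinite block, (7) is immediate. For a general block, $f_j$ has Hessian $I/w_j$ at $e_j$, and its conjugate has Hessian $w_jI$ at $e_j/w_j$. By Proposition 2.1(iii), both $K_j$ and $K_j^*$ therefore contain the ball of radius $\sqrt{w_j}$ about $e_j$.

For $z\in\mathbb R^N$, let $u(z)$ minimize $f(u)+\frac12\|u-z\|^2$, and put $v(z):=-g(u(z))$. Then $z=u(z)-v(z)$. Let $P$ and $Q$ be the orthogonal projections onto $L^\perp$ and $L$, and define

$$
\Phi(z):=P(u(z)-x)-Q(v(z)-s),\qquad z^0:=x-s .
$$

Part (i) of the next lemma is the classical firm nonexpansiveness of the Douglas–Rachford residual [10].

**Lemma 4.1.** (i) *For all $z,z'$, we have $\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge\|\Phi(z)-\Phi(z')\|^2$. The maps $\Phi$, $u$ and $v$ are $1$-Lipschitz.*

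(ii) *Write $u=u(z)$, $v=v(z)$ and $\rho=-\Phi(z)$. Then*

$$
u+\rho-x\in L,\qquad v-\rho-s\in L^\perp,\qquad\langle\rho,z-z^0\rangle\le\Gamma .
$$

**Proof.** (i): Denote the differences by $d_z,d_u,d_v,d_\Phi$. Convexity of $f$ gives $\langle d_u,d_v\rangle\le0$. Hence $\|d_z\|^2\ge\|d_u\|^2+\|d_v\|^2$, and

$$
\langle d_\Phi,d_z-d_\Phi\rangle=\langle Pd_u-Qd_v,\ Qd_u-Pd_v\rangle=-\langle d_u,d_v\rangle\ge0 .
$$

(ii): Applying $P$ and $Q$, respectively, proves the two inclusions. The two vectors are therefore orthogonal, which gives

$$
\langle\rho,z-z^0\rangle+\|\rho\|^2=\langle u-x,v-s\rangle=\Psi(x,s)+\Psi(u,v)-\Psi(x,v)-\Psi(u,s).
$$

Since $\Psi(u,v)=0$, the right-hand side is at most $\Gamma$. □

We do not need a zero of $\Phi$. Put $\beta:=320\kappa^2$, and call $z$ *acceptable* if $\rho=-\Phi(z)$ satisfies

$$
\|\rho\|_\sharp\le\frac1{32},\qquad\langle\rho,z-z^0\rangle\ge\beta\|\rho\|^2-\frac\Gamma4 . \tag{8}
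$$

**Lemma 4.2** (The averaging rule). *Let $z$ be acceptable, and let $u,v,\rho$ be as in Lemma 4.1. Then*

$$
x^+:=\tfrac12(x+\rho+u),\qquad s^+:=\tfrac12(s-\rho+v),\qquad e^+:=u \tag{9}
$$

*is a $(1/2,3\Gamma/4)$-triple satisfying (5).*

**Proof.** Lemma 4.1(ii) gives (5). For $|t|\le4$, (7) and (8) show that

$$
x+t\rho=(x-\tfrac14e)+\tfrac18(e+8t\rho)+\tfrac18e\ \in\ \tfrac18e+K .
$$

Likewise $s-t\rho\in\frac18e+K^*$. Taking $t=1$ gives $x^+-u/2\in K$ and $s^+-v/2\in K^*$.

It remains to bound the gap. Let $G(t):=\Psi(x+t\rho,s-t\rho)\ge0$. At $e/8$, the Hessians of $f$ and $f_*$ both equal $64I$. By Lemma 2.3,

$$
G''(t)\le C_0:=128\kappa^2\|\rho\|^2\qquad(|t|\le4).
$$

Thus $G(t)-C_0t^2/2$ is concave, and

$$
G(0)\ge\tfrac45\big(G(1)-\tfrac12C_0\big)+\tfrac15\big(G(-4)-8C_0\big)\ge\tfrac45G(1)-2C_0 .
$$

Hence $G(1)\le\frac54\Gamma+\beta\|\rho\|^2$.

The orthogonality in Lemma 4.1(ii) yields

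$$
\begin{aligned}
2\langle x^+,s^+\rangle&=\langle x,s\rangle+\langle u+\rho,v-\rho\rangle\\
&=\langle x+\rho,s-\rho\rangle+\langle u,v\rangle-\langle\rho,z-z^0\rangle .
\end{aligned}
$$

By convexity, $2f(x^+)\le f(x+\rho)+f(u)$ and $2f_*(s^+)\le f_*(s-\rho)+f_*(v)$. Adding these three relations and using (8), we obtain

$$
2\Psi(x^+,s^+)\le G(1)+\Psi(u,v)-\langle\rho,z-z^0\rangle\le\tfrac32\Gamma .\qquad\square
$$

To find an acceptable point, we regularize. Put

$$
\alpha:=2^{12}\Gamma,\qquad\varphi(h):=\frac\alpha2\|h\|_\sharp^2+\frac\beta2\|h\|^2,\qquad\ell:=2^{15}k\vartheta+\beta .
$$

By Theorem 1 of [1], the Schatten $2k$-norm satisfies

$$
\tfrac12\big(\|h+d\|_\sharp^2+\|h-d\|_\sharp^2\big)\le\|h\|_\sharp^2+(2k-1)\|d\|_\sharp^2 .
$$

So $t\mapsto\|h+td\|_\sharp^2-(2k-1)t^2\|d\|_\sharp^2$ is concave, and consequently

$$
\varphi(h+d)\le\varphi(h)+\langle\nabla\varphi(h),d\rangle+\tfrac12\|d\|_\varphi^2, \tag{10}
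$$

where the norm $\|\cdot\|_\varphi$ is defined by

$$
\|d\|_\varphi^2:=2k\alpha\|d\|_\sharp^2+\beta\|d\|^2\le\ell\|d\|^2 .
$$

In particular, $\nabla\varphi$ is $\ell$-Lipschitz.

**Lemma 4.3** (The regularized equation). *There exist $\hat h$ and $\hat z$ with*

$$
\hat z=z^0+\nabla\varphi(\hat h),\qquad\hat h+\Phi(\hat z)=0 .
$$

*They satisfy $2\varphi(\hat h)\le\Gamma$. Every $z$ with $\|z-\hat z\|\le1/(64\ell)$ is acceptable.*

**Proof.** The map $\nabla\varphi$ is Lipschitz and strongly monotone, so it has an inverse with the same two properties. The map $z\mapsto(\nabla\varphi)^{-1}(z-z^0)+\Phi(z)$ also has these properties, and hence it has a zero $\hat z$. Put $\hat h:=-\Phi(\hat z)$. Euler's identity and Lemma 4.1(ii) give

$$
\alpha\|\hat h\|_\sharp^2+\beta\|\hat h\|^2=2\varphi(\hat h)=\langle\hat h,\hat z-z^0\rangle\le\Gamma .
$$

Thus $\|\hat h\|_\sharp\le1/64$.

Let $\|z-\hat z\|\le\varepsilon:=1/(64\ell)$ and $\rho=-\Phi(z)$. Then $\|\rho-\hat h\|\le\varepsilon$, and (6) gives the first condition in (8).

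For the second condition, put $a:=z-z^0-\beta\rho$ and $\hat a:=\hat z-z^0-\beta\hat h$. Since $\Gamma\ge1/4$, both $\|\hat h\|$ and $\|\rho\|$ are at most $2\Gamma$. We also have

$$
\|\hat a\|\le4\ell\Gamma,\qquad \|a-\hat a\|\le\ell\varepsilon,\qquad\langle\hat h,\hat a\rangle=\alpha\|\hat h\|_\sharp^2\ge0 .
$$

Therefore

$$
\langle\rho,a\rangle\ge\langle\rho,a-\hat a\rangle+\langle\rho-\hat h,\hat a\rangle\ge-6\ell\Gamma\varepsilon\ge-\Gamma/4.\qquad\square
$$

Evaluating $\Phi$ in full costs order $N^2$. We shall instead evaluate its components along the following directions.

**Lemma 4.4** (The sampling directions). *In $O(N^2)$ operations one can construct $m\le16N$ vectors $\zeta_0,\dots,\zeta_{m-1}$ such that*

$$
\frac1m\sum_i\zeta_i\zeta_i^T=I,\qquad\|\zeta_i\|^2\le8N,\qquad\|\zeta_i\|_\sharp^2\le4\chi .
$$

**Proof.** Let $W(i,l):=(-1)^{i\cdot l}$, where $i\cdot l$ is the inner product of the binary expansions. If $m$ is a power of two, the functions $W(\cdot,l)$ with $0\le l<m$ form an orthogonal basis on $\{0,\dots,m-1\}$.

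For each block we first choose a power of two $m_j\le8d_j$ and vectors $\zeta^j_0,\dots,\zeta^j_{m_j-1}$. Their outer products will average to the identity, and their squared norms will be at most $m_j$.

For a general block, take $m_j\in[d_j,2d_j)$. Use the coordinate vectors multiplied by $\sqrt{m_j}$, together with $m_j-d_j$ zero vectors.

For a semidefinite block, take the power of two $\nu\in[n_j,2n_j)$ and put $m_j=\nu^2$. For $0\le a,l<\nu$, consider the $\nu\times\nu$ matrix whose entry in position $(i,\,i+a\bmod\nu)$ is $\sqrt\nu\,W(i,l)$ and whose other entries vanish. These matrices form an orthogonal basis. Each has squared Frobenius norm $m_j$ and operator norm $\sqrt\nu$. Replace each by the symmetric part of its leading $n_j\times n_j$ submatrix. This operation is an orthogonal projection onto the symmetric matrices of order $n_j$, so the outer products still average to the identity there. It increases neither norm.

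In both cases, $\zeta_a^j/\sqrt{w_j}$ has squared operator norm at most $2\chi$.

Order the blocks so that $m_1\ge m_2\ge\cdots$. Then $o_j:=m_1+\dots+m_{j-1}$ is a multiple of $m_j$. Let $m$ be the least power of two with $m\ge\sum_jm_j$, and define the $j$th block of $\zeta_i$ to be

$$
W(i,o_j)\,\zeta^j_{\,i\bmod m_j}.
$$

The diagonal blocks of $\frac1m\sum_i\zeta_i\zeta_i^T$ are identities. As a function of $i$, each coordinate in block $j$ is a combination of the $W(\cdot,l)$ with $o_j\le l<o_j+m_j$. These ranges are disjoint, so the off-diagonal blocks vanish. The norm bounds follow from $\sum_jm_j\le8N$ and (6). □

Set

$$
\Lambda:=2^{17}k\vartheta\chi+8\beta N,\qquad B:=\lceil4\Lambda/\ell\rceil,\qquad T:=\lceil28\ell\log\ell\rceil .
$$

Then $\|\zeta_i\|_\varphi^2\le\Lambda$ and $\ell\le\Lambda$.

**The centering step**

**C0:** Change variables as above, and compute $P$ and all the vectors $P\zeta_i$.

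**C1:** Set $h_0:=0$. For $t=0,\dots,T$, do the following.

- If $\|h_t\|^2>T\Gamma$, restart C1.
- Compute $z_t:=z^0+\nabla\varphi(h_t)$. Find $u_t\in\operatorname{int}K$ such that $\tilde z_t:=u_t+g(u_t)$ satisfies $\|\tilde z_t-z_t\|\le\ell^{-3}$. We call this computation a *sweep*.
- If $t<T$, draw independent uniform indices $i_1,\dots,i_B$ and put

$$
h_{t+1}:=h_t-\frac1{4\ell B}\sum_{l=1}^B\langle\zeta_{i_l},\theta_t\rangle\zeta_{i_l},\qquad\text{where }\theta_t:=h_t+\Phi(\tilde z_t).
$$

**C2:** If $\tilde z_T$ is acceptable, return (9) for $z=\tilde z_T$, in the original variables. Otherwise restart C1.

Note that $u(\tilde z_t)=u_t$ exactly. The vector $\theta_t$ is never formed in C1. With $v_t:=-g(u_t)$, each required component is obtained in $O(N)$ operations from

$$
\langle\zeta_i,\theta_t\rangle=\langle\zeta_i,h_t-v_t+s\rangle+\langle P\zeta_i,u_t-x+v_t-s\rangle. \tag{11}
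$$

**Lemma 4.5.** *Each run of C1 ends with an acceptable $\tilde z_T$ with probability at least $1/2$.*

**Proof.** First ignore the restart rule. Let

$$
D(h):=\varphi(h)-\varphi(\hat h)-\langle\nabla\varphi(\hat h),h-\hat h\rangle .
$$

This function satisfies (10), and

$$
D(h)\ge\tfrac\beta2\|h-\hat h\|^2,\qquad \nabla D(h_t)=z_t-\hat z,\qquad D(0)=\varphi(\hat h)\le\Gamma/2 .
$$

Write $\theta_t=a+d$, where $a:=h_t-\hat h$ and $d:=\Phi(\tilde z_t)-\Phi(\hat z)$. Strong convexity and Lemma 4.1(i) give

$$
\langle z_t-\hat z,a\rangle\ge D(h_t)+\tfrac\beta2\|a\|^2,\qquad
\langle z_t-\hat z,d\rangle\ge\|d\|^2-\ell^{-3}\|d\|\ge\tfrac12\|d\|^2-\tfrac12\ell^{-6}.
$$

Consequently

$$
\langle\nabla D(h_t),\theta_t\rangle\ge D(h_t)+\tfrac14\|\theta_t\|^2-\tfrac12\ell^{-6}. \tag{12}
$$

Now condition on everything preceding the draws at time $t$. By Lemma 4.4, the vectors $Y_l:=\langle\zeta_{i_l},\theta_t\rangle\zeta_{i_l}$ are independent, have mean $\theta_t$, and satisfy $\mathbb E\|Y_l\|_\varphi^2\le\Lambda\|\theta_t\|^2$. Since also $\|\theta_t\|_\varphi^2\le\Lambda\|\theta_t\|^2$, we have

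$$
\mathbb E\|\theta_t-Y_l\|_\varphi^2\le4\Lambda\|\theta_t\|^2 .
$$

Apply (10) first to the increment $-\theta_t/(4\ell)$, and then successively to the increments $(\theta_t-Y_l)/(4\ell B)$. The linear terms of the latter have expectation zero. Using $4\Lambda/B\le\ell$ and (12), we get

$$
\begin{aligned}
\mathbb E D(h_{t+1})&\le D(h_t)-\frac1{4\ell}\langle\nabla D(h_t),\theta_t\rangle+\frac{\ell+4\Lambda/B}{32\ell^2}\|\theta_t\|^2\\
&\le\Big(1-\frac1{4\ell}\Big)D(h_t)+\frac{\ell^{-6}}{8\ell}.
\end{aligned}
$$

Thus, unconditionally,

$$
\mathbb E D(h_t)\le\tfrac12\Gamma\exp\big(-t/(4\ell)\big)+\tfrac12\ell^{-6}. \tag{13}
$$

As $\Gamma\le\ell$, this gives $\mathbb ED(h_T)\le\ell^{-6}$. So $D(h_T)\le4\ell^{-6}$ with probability at least $3/4$. A nonnegative function with $\ell$-Lipschitz gradient satisfies $\|\nabla D\|^2\le2\ell D$. On this event, therefore,

$$
\|\tilde z_T-\hat z\|\le\ell^{-3}+\sqrt8\,\ell^{-5/2}\le1/(64\ell),
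$$

and $\tilde z_T$ is acceptable by Lemma 4.3.

Finally, (13) gives $\mathbb ED(h_t)\le\Gamma$ for every $t$. Together with $\beta\|\hat h\|^2\le\Gamma$, this yields $\mathbb E\|h_t\|^2\le6\Gamma/\beta\le\Gamma/50$. By Markov's inequality and a union bound, the restart rule is triggered with probability at most $1/50$. □

A sweep acts on each block separately, apart from one scalar normalization, and does not involve $A$. Its cost is as follows.

**Lemma 4.6.** *The part of a sweep belonging to block $j$ can be performed in each of the following ways:*

(i) *for a general block, with $\vartheta^{O(1)}$ gradients of $f_j$ and $\vartheta^{O(1)}d_j^2$ operations, without any Hessian evaluation or factorization;*

(ii) *for a general block, with $O(\sqrt{\vartheta_j}\log\vartheta)$ Newton steps in dimension $d_j$;*

(iii) *for a semidefinite block, with $O(n_j^\omega\log\vartheta)$ operations.*

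**Proof.** For $h\ne0$, the $j$th block of $\nabla\varphi(h)$ is

$$
\beta h_j+\alpha\|h\|_\sharp^{2-2k}w_j^{-k}h_j^{2k-1},
$$

where $h_j^{2k-1}$ means $\|h_j\|^{2k-2}h_j$ for a general block. Repeated squaring and repeated square roots compute it within the stated bounds.

By Proposition 2.1(iv) and Lemma 2.4, $\|x\|\le\langle e,x\rangle\le4\langle s,x\rangle\le40\vartheta$. Likewise $\|s\|\le40\vartheta$. Since $\kappa\le\vartheta$, the restart rule ensures that

$$
\|z_t\|\le80\vartheta+\ell\sqrt{T\Gamma}\le\vartheta^{O(1)}.
$$

Divide $u_j$, $z_j$ and $e_j$ by $\sqrt{w_j}$. By homogeneity, the task becomes that for one block of weight $1$ with $H(e)=I$. Since $\sum_jw_j\le\vartheta$, it suffices to achieve

$$
\|u+g(u)-z\|\le\varepsilon':=\ell^{-3}\vartheta^{-1/2}.
$$

Put $\sigma:=\vartheta_j+\sqrt{\vartheta_j}\|z\|$. We claim that

$$
H(u(z'))\preceq\sigma^2I\qquad\text{whenever }\|z'\|\le\|z\|. \tag{14}
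$$

Indeed, $u(0)=v(0)=e$ and $\|e\|^2=\vartheta_j$, so $v:=v(z')$ satisfies $\langle e,v\rangle\le\sigma$. If $\langle d,H(u(z'))^{-1}d\rangle\le1$, then $v\pm d\in K^*$. Proposition 2.1(iv), applied to $f_*$ at $e$, gives $2\|d\|\le\|v+d\|+\|v-d\|\le2\sigma$. This proves (14).

(i): On the ball of radius $1/(2\sigma)$ about $u(z')$, we have $H\preceq4\sigma^2I$. Within this ball, the iteration

$$
u\leftarrow u-\frac{u+g(u)-z'}{1+4\sigma^2}
$$

multiplies the distance to $u(z')$ by at most $1-1/(1+4\sigma^2)$. Start from $u=e$ and move $z'$ from $0$ to $z$ in increments of length at most $1/(4\sigma)$. After each increment, $O(\sigma^2)$ iterations restore a distance of at most $1/(4\sigma)$. At $z'=z$, a further $O(\sigma^2\log(\sigma/\varepsilon'))$ iterations suffice. Each gradient requires $O(d_j^2)$ operations for the change of variables.

(ii): Let $\psi_\tau(u):=f(u)+\frac\tau2\|u-z\|^2$. At $u=e/\sqrt\tau$, its gradient is $-\tau z$ and its Hessian is $2\tau I$. For $\tau=1/(81(1+\|z\|^2))$, the Newton decrement there is at most $1/9$.

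For $0\le\xi\le1/(8\sqrt{\vartheta_j})$, we have $\nabla\psi_{(1+\xi)\tau}=(1+\xi)\nabla\psi_\tau-\xi g$. The Hessian of $\psi_{(1+\xi)\tau}$ dominates those of $\psi_\tau$ and $f$. Hence a decrement of at most $1/9$ grows to at most $1/4$, and one Newton step restores the bound $1/9$. We reach $\tau=1$ in $O(\sqrt{\vartheta_j}\log\vartheta)$ steps.

At $\tau=1$ and decrement $\lambda\le1/9$, Proposition 2.2 and (14) give $H(u)\preceq2\sigma^2I$. The residual is then at most $\lambda\sqrt{1+2\sigma^2}$, so $O(\log\vartheta)$ more Newton steps suffice.

(iii): Here $u(z)=(z+Y_*)/2$ with $Y_*:=(z^2+4I)^{1/2}$. Starting from $Y=(2+\|z\|)I$, iterate

$$
Y\leftarrow\tfrac12\big(Y+Y^{-1}(z^2+4I)\big).
$$

All iterates are functions of $z$. Each eigenvalue stays above its limit, and its error is at least halved in every iteration. The matrix $u=(z+Y)/2$ satisfies $u\succeq u(z)\succeq I/(1+\|z\|)$, so

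$$
\|u-u^{-1}-z\|\le\big(1+(1+\|z\|)^2\big)\|Y-Y_*\| .
$$

Thus $O(\log\vartheta)$ iterations suffice. □

**Theorem 4.7.** *With probability one, the centering step returns a $(1/2,3\Gamma/4)$-triple satisfying (5). Part C0 uses one Hessian evaluation and $O(N^\omega)$ operations. In expectation, the remainder uses*

$$
O\big((\vartheta+\kappa^2)\log^2\vartheta\big)\ \text{sweeps}\qquad\text{and}\qquad O\big((\chi\vartheta+\kappa^2N)N\log^2\vartheta\big)\ \text{further operations.}
$$

**Proof.** Correctness follows from Lemma 4.2. Part C0 consists of a bounded number of Cholesky factorizations, inversions and products of matrices of order $O(N)$.

By Lemma 4.5, the expected number of runs of C1 is at most two. A run has at most $T+1$ sweeps and, by (11), $O(TBN)=O(\Lambda N\log\vartheta)$ other operations. Part C2 costs $O(N^2)$ operations and one evaluation of $\|\cdot\|_\sharp$, which we count as a sweep. □

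## 5 Finite termination and complexity of the algorithm

We can now prove the main result.

**Theorem 5.1.** *Let $f$ be a logarithmically homogeneous self-concordant barrier for $K$, let $A$ be surjective, and suppose that Assumption 3.1 holds. The algorithm stops after*

$$
O\big(\log(R/\epsilon)\big)
$$

*centering steps, each with the cost given in Theorem 4.7. It returns either a point satisfying (2), or a vector $y$ with*

$$
A^*y\in\operatorname{int}K^*,\qquad\langle b,y\rangle<0,
$$

*which proves that (1) is infeasible. If (1) is feasible, the output satisfies (2) and the number of centering steps is*

$$
O\big(\Delta+\log(\vartheta/\epsilon)\big).
$$

**Proof.** We first check that every recentering starts from a $(1/4,4\vartheta)$-triple. Initially, and after each recentering, we have a $(1/2,\vartheta)$-triple. For Steps 1 and 3, the claim follows from Lemma 2.4.

For Step 2, put $\bar v:=-\nabla\bar f(\bar e)$. The exit condition of Step 1 gives

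$$
\langle\bar e,4\mu\bar s^0\rangle\le8\mu\langle\bar x,\bar s^0\rangle\le1 .
$$

By Proposition 2.1(iv) for the conjugate, $4\mu\bar s^0$ has local norm at most $1$ at $\bar v$. Hence $\bar v-4\mu\bar s^0\in\bar K^*$. The new dual vector $\bar s'$ therefore satisfies

$$
\bar s'-\tfrac12\bar s=\big(\tfrac12\bar s-\tfrac14\bar v\big)+\big(\tfrac14\bar v-\mu\bar s^0\big)+\bar c\ \in\ \bar K^* .
$$

It follows that $\bar s'-\bar v/4\in\bar K^*$ and $\bar f_*(\bar s')\le\bar f_*(\bar s)+\vartheta\log2$. Also $\langle\bar x,\bar s'\rangle\le\langle\bar x,\bar s\rangle+2$. The new gap is thus at most $\vartheta+\vartheta\log2+2\le4\vartheta$, as required.

By (5), $\bar x$ always lies in $\Omega$. The loops in Steps 1, 3 and 4 are therefore executed at most

$$
\lceil\log_2(8R)\rceil,\qquad\lceil\log_2(2\vartheta/\epsilon)\rceil,\qquad\lceil\log_{4/3}(4\vartheta)\rceil
$$

times, respectively. Both step bounds follow from $R\ge\vartheta$ and Lemma 3.2.

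It remains to verify the output. By (5), $\bar s\in\mu\bar s^0+L^\perp$ during Step 1, and $\bar s\in\eta\bar c+L^\perp$ afterwards. At termination there are thus $y$ and $\tau$ with

$$
\bar s=\big(A^*y,\ \eta+\tau-\langle r^0,y\rangle,\ \tau\big)\in\operatorname{int}\bar K^* .
$$

In particular, $A^*y\in\operatorname{int}K^*$ and $\tau>0$. The final gap is at most $1/4$, so Lemma 2.4 gives

$$
\eta\gamma+\langle b,y\rangle+2\tau=\langle\bar x,\bar s\rangle\le2\vartheta\le\eta\epsilon .
$$

If $\gamma>\epsilon$, this forces $\langle b,y\rangle<0$.

Suppose that $\gamma\le\epsilon$. Every $x'\in S_\gamma$ has $\langle x',s\rangle=\langle x,s\rangle$, so

$$
f(x)-f(x')=\Psi(x,s)-\Psi(x',s)\le\tfrac14<1-\log2 .
$$

Proposition 2.2, applied to $f$ on $S_\gamma$, yields $\|\bar n(x)\|_x<1$. □

Under the assumptions of Theorem 5.3 of [11], $S_\gamma$ is nonempty for arbitrarily small $\gamma>0$. Compactness of $\Omega$ then shows that (1) is feasible. Thus, for logarithmically homogeneous barriers, the bound $O(\Delta+\log(\vartheta/\epsilon))$ applies whenever (3) does.

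**Corollary 5.2.** *Suppose that the assumptions of Theorem 5.1 hold.*

(i) *For any $K$, a centering step can be implemented with one Hessian evaluation and no factorization outside C0. In expectation it uses $\vartheta^{O(1)}$ gradients and $O(p^\omega)+\vartheta^{O(1)}p^2$ operations.*

(ii) *Suppose that every semidefinite block has $w_j=\Theta(n_j)$. Suppose also that every general block has bounded $d_j$, $\vartheta_j$ and $w_j$, and that its gradient and Hessian can be evaluated in $O(1)$ operations. Then the algorithm can be implemented with*

$$
O\big(p^\omega\log(R/\epsilon)\big)
$$

*expected operations in total.*

**Proof.** (i): Regard $K$ as one general block, so that $\chi=p$ and $\kappa\le\vartheta$. Apply Theorem 4.7 and Lemma 4.6(i).

(ii): Here $\kappa,\chi=O(1)$ and $\vartheta=O(N)$. Since $\sum_jn_j^2\le2N$, parts (ii) and (iii) of Lemma 4.6 bound the cost of a sweep by $O(N^{\omega/2}\log N)$. A centering step therefore has expected cost

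$$
O\big(N^\omega+N^{1+\omega/2}\log^3N\big),
$$

which is $O(N^\omega)$ because $\omega>2$. □

**Corollary 5.3.** *Let $K=\mathcal D^n$ and*

$$
f^{(w)}(X):=-w\log\det X-\sum_{i,j=1}^n\log X_{ij}.
$$

*Suppose that $A$ is surjective and Assumption 3.1 holds. Let $R$ and $\Delta$ refer to $f^{(1)}$, the barrier of [11]. Then the Phase I problem can be solved, or infeasibility certified, in the following expected numbers of operations:*

$$
O\big(n^{2\omega}\log(R/\epsilon)\big)\ \text{ for }f^{(n)},\qquad
O\big((n^{2\omega}+n^5\log^2n)\log(R/\epsilon)\big)\ \text{ for }f^{(1)} .
$$

*If (1) is feasible, then $\log(R/\epsilon)=O(\Delta+\log(2n/\epsilon))$.*

**Proof.** Introduce nonnegative variables $Y_{ij}$ and equations $Y_{ij}=X_{ij}$ for $i\le j$, and start from $Y^0_{ij}=X^0_{ij}$. Regard each $Y_{ij}$ as a semidefinite block of order $1$, with weight $1$ if $i=j$ and weight $2$ otherwise. The new equations have zero initial residual. Hence the sets $S_\gamma$, the barrier on them, and the quantity (4) are preserved.

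For $w\in\{1,n\}$ we have $N,\vartheta=\Theta(n^2)$, $\kappa=1$ and $\chi=n/w$. By Lemma 4.6 and Theorem 4.7, a step has expected cost

$$
O\big(n^{2\omega}+n^{2+\omega}\log^3n+\chi n^4\log^2n\big).
$$

The value of (4) for $f^{(n)}$ is at most $nR\le R^2$. Theorem 5.1 and Lemma 3.2 complete the proof. □

For example, suppose that $\operatorname{tr}X=n$ is one of the constraints and that $X^0=(I+\mathbf 1\mathbf 1^T)/2$. Then Assumption 3.1 holds and $R=O(n^2)$. With $f^{(n)}$, Phase I takes $O(n^{2\omega}\log(2n/\epsilon))$ expected operations, whatever the other constraints are.

## 6 Concluding remarks

For logarithmically homogeneous barriers, we have replaced the bound (3) by $O(\Delta+\log(\vartheta/\epsilon))$ long steps and removed the assumption involving $\delta$. This addresses the first question raised in the conclusion of [11]: boundedness of $S_1$ suffices for a Phase I algorithm to terminate, and feasibility suffices for it to return (2). For the DNN cone with the weighted barrier, the whole computation has the cost of logarithmically many dense Newton systems.

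Several questions remain. We have not shown that a step takes matrix multiplication time for a large unstructured cone with a large barrier parameter. We also do not know whether the inner iteration can be derandomized at the same cost. Finally, the analysis assumes exact arithmetic and its constants are large, so the practical behavior of the method remains to be studied.
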